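# When does sparse attention emerge? An exact time for general data and its prediction at initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention heads often spend a long time on a loss plateau and then learn abruptly. Zucchet, D'Angelo, Lampinen and Chan estimated the length of this plateau on one regression task by linearizing gradient flow. For the same model, we prove its exact leading-order value for any smooth convex loss and a broad class of data distributions, with correlated tokens and many relevant positions. The plateau ends when a particle driven by a logarithmic potential reaches the boundary of a polytope determined by the data. When the positions carry non-conflicting signals and the uniform average of the tokens is small, one statistic measured at initialization predicts this time within 6.1%. On the original task, our results remove a logarithmic factor and show that $B$ copies of the relevant token accelerate emergence by $\sqrt B$ rather than $B$. They also locate the amount of repetition beyond which the plateau disappears.

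---

Several abilities of Transformers appear suddenly during training, at the moment when attention concentrates on a few tokens [1, 2, 3]. Zucchet et al. [1] isolated this effect in a single head with trainable positional scores and asked how the data distribution sets its timing. Their answer concerns a specific Gaussian task and rests on an approximation. We study the full nonlinear dynamics and make three contributions:

- We determine the emergence time for general data, including its constant, and prove that the transition is abrupt (Section 2.2).
- For non-conflicting signals, we bound this time by a single statistic, with optimal constants on both sides (Section 2.3).
- We obtain corrected laws for repetition, and new laws for repetition at random positions and for next-token prediction on correlated sources (Section 3).

All proofs are in the appendix.

## 1 Motivation

**How long is the plateau?** In the task of [1], the target is a linear function of one of $T$ tokens in dimension $d$. If this token occurs $B$ times in the context, linearization predicts that the loss falls by a fraction $\varepsilon$ at time

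$$\frac{\sqrt d\,T}{2B}\,\log\frac{2\varepsilon\sqrt d\,T}{B}. \tag{1}$$

If the token is instead replaced by a fixed vector with probability $p$, the predicted scale is $\sqrt d\,T/\sqrt{p^2d+(1-p)^2}$. The linearization, however, ceases to be valid once the scores are of order one, and at that point the loss has barely moved.

**Which property of the data matters?** Empirical studies link emergence to burstiness, context length and bigram statistics [3, 4, 5]. Theoretical studies of related models use isotropy or orthogonality to simplify the dynamics [1, 6, 7]. Without such symmetries, it is not clear what one should measure in order to forecast emergence.

## 2 The emergence time of an attention head on general data

### 2.1 The model and the data

An example consists of square-integrable tokens $x_1,\dots,x_T\in\mathbb R^d$ and a label $y$. As in [1], the model outputs

$$\hat y=W\sum_i\alpha_ix_i,\qquad \alpha=\operatorname{softmax}(a),\qquad a\in\mathbb R^T.$$

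The loss $\ell(\hat y,y)\ge0$ is convex in $\hat y$ with 1-Lipschitz gradient. Squared error and cross-entropy both qualify. Set

$$F(W,\beta)=\mathbb E\,\ell\Big(W\sum_i\beta_ix_i,\,y\Big),\qquad L=F(W,\alpha).$$

The parameters $(W,a)$ follow the gradient flow of $L$ from $(0,0)$. We assume that the initial loss $L_0$ is finite and call $G=L_0-L$ the *gain*.

We write $|\cdot|$ for Euclidean and Frobenius norms. For a random vector $z$ we use the norm $\|z\|=\|\mathbb E\,zz^\top\|_{\rm op}^{1/2}$. The central statistics are

$$C_i=-\mathbb E\big[\nabla\ell(0,y)\,x_i^\top\big],\qquad \rho=\max_i\sum_j\langle C_i,C_j\rangle,\qquad t_0=\frac T{\sqrt\rho}.$$

For squared error, $C_i=\mathbb E[yx_i^\top]$. We assume $\sum_iC_i\neq0$, since the flow is otherwise stationary. Then $\rho>0$. We also need

$$s=\max_i\|x_i\|,\qquad K=\frac1\rho\sum_{i,j}|\langle C_i,C_j\rangle|,\qquad d_{\rm eff}=\frac{\rho}{Ks^4},\qquad h=t_0\|\bar x\|^2,$$

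where $\bar x=T^{-1}\sum_ix_i$. The number $K\ge1$ is an effective count of relevant positions. On the task of [1] with $p=0$, we have $K=B$ and $d_{\rm eff}=d$.

We let $T\to\infty$. The dimensions, the loss and the distribution may all depend on $T$, while the constant $\Lambda\geq1$ below is fixed.

**Asm. 1 (No outlying position, limited dependence).** For all $i$ and all $\beta\in\mathbb R^T$,
$$|C_i|^2\le\Lambda\rho/K,\qquad \Big\|\sum_j\beta_jx_j\Big\|^2\le\Lambda Ks^2|\beta|^2.$$

**Asm. 2 (Sparse signal, long context).**
$$\xi:=\frac{K^2s^2}{T\sqrt\rho}\to0,\qquad d_{\rm eff}\le \frac T{\log^{10}T}.$$

**Asm. 3.** One of the following holds.

- (a) *Non-conflicting signals:* $\langle C_i,C_j\rangle\ge0$ for all $i,j$, and $h\to0$.
- (b) *Summable signals of any sign:* $\sum_i|C_i|^{1/2}\le\Lambda\rho^{1/4}$, and $h\le\Lambda$.

Case (a) allows polynomially many relevant positions. Case (b) covers a fixed source observed through a growing window.

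### 2.2 The plateau ends when a particle reaches the boundary of a polytope

Let $\hat C_i=C_i/\sqrt\rho$. Inside the possibly unbounded polytope $\{S:\langle\hat C_i,S\rangle<1\text{ for all }i\}$, consider

$$S''=\sum_i\frac{\hat C_i}{1-\langle\hat C_i,S\rangle}-\nabla H(S'),\qquad S(0)=S'(0)=0. \tag{2}$$

The last term is a friction. In case (a) we set $H=0$. In case (b) we set

$$H(W)=t_0\,\mathbb E\big[\ell(W\bar x,y)-\ell(0,y)-\langle\nabla\ell(0,y),W\bar x\rangle\big].$$

Let $\tau$ be the lifetime of the solution, and define

$$S_*=\lim_{\theta\uparrow\tau}S(\theta),\qquad \Gamma=\frac{\rho}{2s^2|S_*|^2}.$$

On the plateau, the velocity $S'$ approximates $W$, and the slack $1-\langle\hat C_i,S\rangle$ approximates $e^{-a_i}$. Reaching a face therefore corresponds to a diverging score.

**Theorem 1.** *Under Asm. 1–3, $\tau$ lies between two positive constants depending only on $\Lambda$. The limit $S_*$ exists and lies on the boundary of the polytope, and $\Gamma\asymp\rho/(Ks^2)$. For every fixed $\kappa\in(0,1)$:*

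1. *Up to time $(1-\kappa)\tau t_0$, every attention weight is $O(1/T)$, and both $G$ and $\mathbb E|\hat y|^2$ are $O(\xi\Gamma)$.*
2. *At time $(1+\kappa)\tau t_0$, we have $G\ge(1-o(1))\Gamma$.*
3. *Let $J=\{i:\langle\hat C_i,S_*\rangle>1-\kappa\}$, and let $V$ be any matrix with $|V|^2=O(d_{\rm eff})$. At time $(1+\kappa)\tau t_0$,*
$$L\le\max_\beta F(V,\beta)+o(\Gamma),$$
*where $\beta$ ranges over probability vectors supported on $J$.*

*In particular, for every fixed $\varepsilon\in(0,1)$, the first time $T_\varepsilon$ at which $G=\varepsilon\Gamma$ satisfies*

$$T_\varepsilon=(1+o(1))\,\tau\,\frac T{\sqrt\rho}.$$

The leading term does not depend on $\varepsilon$, so this drop occupies a vanishing fraction of the plateau. Part 3 describes what is gained. If $J$ is a single position, the model performs as well as any readout of that position with squared norm $O(d_{\rm eff})$, up to $o(\Gamma)$.

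### 2.3 One statistic predicts emergence within 6.1%

For non-conflicting signals, $\tau$ hardly depends on the data.

**Theorem 2.** *In case (a),*
$$\sqrt{\pi/2}\le\tau\le\sqrt2,$$
*and neither constant can be improved.*

Consequently, for large $T$, the emergence time is within 6.1% of $\frac43\,T/\sqrt\rho$.

The statistic can be read from the model itself. Differentiating the flow (Equation (3) below) at time zero gives
$$T^2\ddot a_i(0)=\sum_j\langle C_i,C_j\rangle-\frac1T\Big|\sum_jC_j\Big|^2.$$
The last term is at most $K\rho/T=o(\rho)$, so $t_0\sim(\max_i\ddot a_i(0))^{-1/2}$. The largest initial acceleration of a score thus forecasts the end of the plateau.

## 3 Repetition and correlated sources

### 3.1 In-context repetition helps by a square root

We now specialize to the task of [1]. The loss is $\frac12|\hat y-y|^2$ and the target is $y=W^*x_T$, where $W^*$ has unit columns. The token $x_T$ is the first basis vector with probability $p$, and is otherwise drawn from $\mathcal N(0,\mathrm{Id}/d)$. It occupies $B$ fixed positions. The other tokens are independent draws from $\mathcal N(0,\mathrm{Id}/d)$. The *test loss* is evaluated with $p=0$ and the same $B$. Both losses start at $1/2$.

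**Corollary 3.** *Let $dB\to\infty$ and $d\le T/\log^{10}T$. Suppose that either*

- *$p=0$ and $B^3=o(dT^2)$, or*
- *$p$ is bounded away from 1 and $dB^{3/2}\log T=o(T)$.*

*For every fixed $\varepsilon\in(0,1)$, the training and test losses first reach $(1-\varepsilon)/2$ at time*

$$(1+o(1))\,\sqrt{\frac\pi2}\;\frac{\sqrt d\,T}{\sqrt{B\,\big(1+(d-1)p^2\big)}}.$$

This confirms the dependence on $p$ predicted in [1] for large $d$. It differs from (1) in two ways.

**There is no logarithm.** Linearized scores grow exponentially, whereas the scores in (2) diverge in finite time. The simulations of [1] are consistent with this. At $T=4096$, $d=256$ and $B=1$, their fitted law $1.51\,T^{0.99}d^{0.49}$ equals $1.31\sqrt d\,T$. Our formula gives $1.25\sqrt d\,T$, while (1) with their $\varepsilon=0.8$ exceeds $5\sqrt d\,T$.

**The speed-up is $\sqrt B$.** The derivation of (1) treats the gap $\Delta a$ between relevant and irrelevant scores as one trainable parameter. Gradient flow on $a\in\mathbb R^T$ instead induces
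$$\dot{\Delta a}=-\Big(\frac1B+\frac1{T-B}\Big)\partial_{\Delta a}L.$$
The two agree asymptotically when $B=1$. For larger $B$, the reduced equations of [1] describe a model whose relevant scores are tied.

The condition $B^3=o(dT^2)$ marks a real change of behavior.

**Proposition 4.** *If $p=0$, $B\le T/2$ and $B^3/(dT^2)\to\infty$, then for every fixed $\theta\ge0$ the loss at time $\theta\,dT^2/B^2$ converges to $\frac12e^{-2\theta}$.*

Abrupt emergence therefore gives way to exponential decay at $B\asymp(dT^2)^{1/3}$.

### 3.2 Random repetition can change the exponent of the context length

Take $p=0$, and let each position $i<T$ independently hold a copy of $x_T$ with probability $\phi_i$. Set $\phi_T=1$ and $B=\sum_i\phi_i$.

**Corollary 5.** *If $dB\to\infty$, $d\le T/\log^{10}T$ and $B^3=o(dT^2)$, then $\Gamma=L_0=1/2$ and*

$$T_\varepsilon\sim\tau\,T\sqrt{d/B},\qquad \tau=\int_0^1\Big(-\frac2B\sum_i\log(1-\phi_iv)\Big)^{-1/2}dv.$$

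*Moreover, $\tau=\sqrt{\pi/2}$ if every $\phi_i\in\{0,1\}$, and $\tau\to\sqrt2$ if $\sum_i\phi_i^2=o(B)$.*

For example, let $\phi_{T-j}=(1+j)^{-\gamma}$ with $1/3<\gamma<1$. Then $\tau\to\sqrt2$ and

$$T_\varepsilon\sim\sqrt{2(1-\gamma)d}\;T^{(1+\gamma)/2}.$$

Fixed and diffuse repetition thus realize the two ends of Theorem 2.

### 3.3 Stationary sources produce a plateau linear in the context length

Fix a centered stationary token process with summable autocovariances, a jointly distributed label, and a loss. Give the model the last $T$ tokens, and write $C^{(j)}$ for the matrix $C_i$ at lag $j$.

**Corollary 6.** *If $\sum_j|C^{(j)}|^{1/2}<\infty$ and $\sum_jC^{(j)}\ne0$, then Theorem 1 applies in case (b), with $\Gamma\asymp1$ and $\tau t_0\asymp T$.*

Correlations decay geometrically for a stationary hidden Markov model with finite alphabet and a finite, irreducible, aperiodic hidden chain. The corollary therefore covers next-token prediction with cross-entropy on any such source, provided the embeddings are centered and $\sum_jC^{(j)}\neq0$.

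## 4 Discussion

**Relation to earlier theory.** The model, the repetition tasks and the feedback between weights and attention are due to [1]. That feedback parallels the dynamics of deep linear networks [8]. Muşat et al. [6] prove a $\Theta(N^2)$ emergence time for a three-parameter induction head on $N$ pairs of orthonormal inputs. Yüksel et al. [7] prove stagewise convergence for several positional heads with uncorrelated isotropic tokens and orthogonal features, and refer to [1] for the initial escape. Other single-location models are studied in [9, 10]. To our knowledge, no earlier result gives the exact plateau length for general data or the bounds of Theorem 2.

**Where do the tools come from?** The variables $e^{-a_i}$ appear in a Lyapunov function of Varre et al. [11]. Lemma 8 adapts the virial method for proving blow-up [12]. Our control of $G/|W|$ in Appendix A.5 is modeled on the normalized-margin argument of Lyu and Li [13].

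**What remains open?** We treat the first drop of one positional head under population gradient flow from zero initialization. Our statements are asymptotic and give no rate for the error in $T_\varepsilon$. They do not cover $d_{\rm eff}\gtrsim T$, or a growing number of comparably strong conflicting positions. Content-dependent scores and stacked layers would need new arguments.

---

# Appendix

## A Proofs of the general results

### A.1 Conventions and gradient identities

Constants in $\lesssim$, $\asymp$ and $c>0$ depend only on $\Lambda$ unless stated otherwise.

Replace $x_i$ by $\rho^{-1/4}x_i$ and $\ell(\hat y,y)$ by $\rho^{-1/2}\ell(\rho^{1/4}\hat y,y)$. This divides $L$ and $\Gamma$ by $\sqrt\rho$ and multiplies time by $\sqrt\rho$. It preserves the smoothness constant, the assumptions and Equation (2). **Throughout Appendix A we therefore take $\rho=1$**, so that $t_0=T$ and $sK=\sqrt{\xi T}$.

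The definition of $K$ and Asm. 1 give

$$\Big|\sum_i\beta_iC_i\Big|\le\sqrt K\max_i|\beta_i|,\qquad \sum_i|\langle C_i,V\rangle|\le\sqrt K|V|,\qquad |C_i|\lesssim K^{-1/2}. \tag{$*$}$$

The function $H$ is convex and nonnegative, $H(0)=0$, and $\nabla H$ is $h$-Lipschitz. For random vectors $r,z$, we use the bounds $\mathbb E|Wz|^2\le|W|^2\|z\|^2$ and $|\mathbb E\,rz^\top|^2\le\mathbb E|r|^2\,\|z\|^2$.

Let $z=\sum_i\alpha_ix_i$ and $r=\nabla\ell(Wz,y)-\nabla\ell(0,y)$. The flow is

$$\dot W=\sum_i\alpha_iC_i-\mathbb E\,rz^\top,\qquad \dot a_i=\alpha_i(g_i-\bar g), \tag{3}$$

where

$$g_i=\langle C_i,W\rangle-\mathbb E\langle r,Wx_i\rangle,\qquad \bar g=\sum_i\alpha_ig_i=\langle W,\dot W\rangle.$$

Any convex $\psi$ with 1-Lipschitz gradient satisfies the standard inequalities

$$\tfrac12|\nabla\psi(v)-\nabla\psi(v')|^2\le\psi(v)-\psi(v')-\langle\nabla\psi(v'),v-v'\rangle\le\tfrac12|v-v'|^2.$$

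Set $P=\langle W,\sum_i\alpha_iC_i\rangle$, $q=|W|\,\|z\|$ and $R=(\mathbb E|r|^2)^{1/2}\le q$. These inequalities yield

$$P-\tfrac12q^2\le G\le P,\qquad \bar g+\tfrac12R^2\le G\le\bar g+\tfrac12q^2. \tag{4}$$

Since $\dot G=|\dot W|^2+|\dot a|^2$, for $t\le t'$ we have

$$|W(t')-W(t)|^2+|a(t')-a(t)|^2\le(t'-t)\,G(t'). \tag{5}$$

As $G\le L_0$, the flow exists for all time. Finally, $\sum_ia_i=0$ is conserved, so $Z:=\sum_ie^{a_i}\ge T$.

### A.2 The limiting dynamics have a bounded lifetime

In this subsection $S$ solves (2), $W=S'$ and $u_i=1-\langle C_i,S\rangle$. The solution can be continued as long as $\min_iu_i$ stays bounded away from zero.

**Proof of Theorem 2.** In case (a),
$$u_i''=-\sum_j\frac{\langle C_i,C_j\rangle}{u_j}\le0.$$
Hence each $u_i$ is concave and at most 1. An index attaining $\rho=1$ has $u_i''\le-1$, which gives $\tau\le\sqrt2$.

For the lower bound, $m=\min_iu_i$ satisfies
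$$m(\theta)\ge1-\int_0^\theta\frac{\theta-\theta'}{m(\theta')}\,d\theta'.$$
Let $v''=-1/v$ with $v(0)=v_0\in(0,1)$ and $v'(0)=0$. Since $v'^2=2\log(v_0/v)$, the function $v$ vanishes at time $v_0\sqrt{\pi/2}$. As long as $m\ge v>0$, the integral inequality improves this to $m\ge v+1-v_0$. By continuity, $m\geq1-v_0$ until $v$ vanishes. Thus $\tau\ge v_0\sqrt{\pi/2}$, and we let $v_0\uparrow1$.

Optimality of both constants follows from Corollary 5 and the example after it. ∎

**Lemma 7.** *In case (b), $\tau\asymp1$.*

*Proof.* Here $\sum_i|C_i|\lesssim1$, so $K\asymp1$. Also $|\sum_iC_i|\ge1/\max_i|C_i|\gtrsim1$. The vector field is $O(1)$-Lipschitz on $\{|S|\le c\}$. Hence the solution exists, with $|W'|\gtrsim1$, on an initial interval of constant length.

Let $\Phi=-\sum_i\log u_i$ and $Y=\Phi'-H(W)$. Then $Y(0)=0$ and
$$Y'=|W'|^2+\sum_i(u_i'/u_i)^2.$$
It follows that $\Phi'\ge Y\ge0$, that $\Phi\gtrsim\theta$ for $\theta\ge1$, and, by Cauchy–Schwarz, that $\sum_i\log^2u_i\le\theta\Phi'$. Moreover $(|W|^2/2)'\le\Phi'$, so $|S|\le\theta\sqrt{2\Phi}\lesssim\Phi^{3/2}$ for $\theta\ge1$.

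By Asm. 3(b), only $O(|S|^{1/2})$ indices have $|C_i||S|>1/2$. The others satisfy $-\log u_i\le2(|C_i||S|)^{1/2}$ and together contribute $O(|S|^{1/2})$ to $\Phi$. Therefore
$$\Phi\lesssim\Phi^{3/8}(\theta\Phi')^{1/2}+\Phi^{3/4}.$$
Beyond a constant time $\theta_0$, we have $\Phi\ge1$ and the last term can be absorbed. This gives $(\Phi^{-1/4})'\le-c/\theta$. Since $\Phi^{-1/4}$ stays positive, $\log(\tau/\theta_0)\lesssim1$. ∎

### A.3 The lifetime is stable under perturbations

Let $\theta_1\le\tau+1$. Consider $C^1$ functions $(S,W,u)$ on $[0,\theta_1]$, starting from $(0,0,\mathbf 1)$, with $u_i>0$ and

$$S'=W,\qquad W'=\sum_i\frac{C_i}{u_i}-f,\qquad u_i'=-\langle C_i,W\rangle+e_i,\qquad \langle f,W\rangle\ge0. \tag{6}$$

Define
$$\mu=3+\frac1K\sum_i\Big(\frac1{u_i}-2\Big)_+,\qquad w=1+\frac{|W|}{\sqrt K},\qquad I(\theta)=3+\int_0^\theta\mu,$$
$$\mathcal E(\theta)=\int_0^\theta\Big(\frac{|f-\nabla H(W)|}{\sqrt K}+\mu\max_i|e_i|\Big).$$

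We call $(S,W,u)$ an *$\eta$-solution* if $\mathcal E(\theta_1)\le\eta\le1/4$. We will often split
$$1/u_i=\min(1/u_i,2)+(1/u_i-2)_+.$$
With $(*)$, this gives
$$\Big|\sum_iC_i/u_i\Big|\lesssim\sqrt K\mu. \tag{7}$$

**Lemma 8.** *Every $\eta$-solution satisfies*
$$w\asymp I,\qquad w^2\lesssim\log\mu,\qquad \int_0^{\theta_1}w^2\lesssim1,\qquad \theta_1-\theta\lesssim\frac1{I(\theta)},\qquad |\log u_i|\lesssim KI^2.$$
*At each time, only $O(K)$ indices have $u_i<1/2$.*

*Proof.* Equation (7) and Grönwall's inequality give $w\lesssim I$. Put $\sigma=1+\int_0^\theta w$. Then $|S|\le\sqrt K\sigma$ and $\int_0^\theta|f|\lesssim\sqrt K\sigma$.

We have $|u_i-1+\langle C_i,S\rangle|\le\eta$. Thus $u_i<1/2$ implies $\langle C_i,S\rangle\ge1/4$. By $(*)$, the number $n$ of such indices is at most $4K\sigma$.

*Virial estimate.* Splitting $1/u_i$ gives
$$\langle W,S\rangle'\ge\tfrac14K(\mu-3)-2\sqrt K|S|-|f||S|.$$
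After integration,
$$I\lesssim\sigma w+\sigma^2. \tag{8}$$

*Energy estimate.* Since $\langle f,W\rangle\ge0$,
$$\big(\tfrac12|W|^2\big)'\le2\sqrt K|W|+\sum_i(1/u_i-2)_+(e_i-u_i').$$
Hence
$$\tfrac12|W|^2\le2K\sigma+K\eta+\sum_{u_i<1/2}\log\frac1{2u_i}.$$
By Jensen's inequality the sum is at most $n\log(1+K\mu/n)$, which increases with $n$. Using $n\le4K\sigma$, we obtain
$$w^2\lesssim\sigma\log\mu. \tag{9}$$

*Closing the estimates.* By (9), $(\sqrt\sigma)'\lesssim\sqrt{\log\mu}$. Since $\theta\lesssim1$, the Cauchy–Schwarz and Jensen inequalities give
$$\sigma\lesssim1+\int_0^\theta\log\mu\lesssim\log I.$$
Now (8) and (9) imply $I\lesssim(\log I)^2\sqrt{\log\mu}$. As $I\ge3$, it follows that $I'=\mu\ge e^{cI}$, and so
$$\int_\theta^{\theta_1}I^k\le\int_{I(\theta)}^\infty v^ke^{-cv}\,dv.$$
Taking $k=0$ bounds $\theta_1-\theta$. Taking $k=2$ gives $\int w^2\lesssim1$, hence $\sigma\lesssim1$ and $n\lesssim K$. Equations (8) and (9) then become $I\lesssim w$ and $w^2\lesssim\log\mu$.

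Finally, $1/u_i\le K\mu$, so $|(\log u_i)'|\lesssim K\mu(w+|e_i|)$. This integrates to $O(KI^2)$. ∎

In particular,
$$|S(\theta)-S(\theta')|\lesssim\sqrt{K|\theta-\theta'|}. \tag{10}$$

Write $(S^0,W^0,u^0)$ for the solution of (2). It is a $0$-solution on every $[0,\theta_1]$ with $\theta_1<\tau$. By (10), $S_*$ exists and $|S_*|\lesssim\sqrt K$. By maximality of $\tau$, some index $i_*$ has $\langle C_{i_*},S_*\rangle=1$, so $(*)$ gives $|S_*|\gtrsim\sqrt K$. Thus

$$\Gamma\asymp\frac1{Ks^2}=\frac K{\xi T}. \tag{11}$$

This proves the preliminary claims of Theorem 1.

**Lemma 9.** *Consider $\eta$-solutions with $\eta\to0$ as $T\to\infty$. For large $T$:*

1. *For fixed $\delta>0$, we have $\min_iu_i\ge c_\delta>0$ and $\mu=O_\delta(1)$ on $[0,\min(\theta_1,\tau-\delta)]$.*
2. *In case (a), from any time at which $u_i<1/2$ onward, $\langle C_i,W\rangle\ge1/20$.*
3. *$\theta_1\le\tau+o(1)$.*
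4. *If $\mu(\theta_1)\to\infty$, then $\theta_1=\tau+o(1)$, and $u_i(\theta_1)=1-\langle C_i,S_*\rangle+o(1)$ uniformly in $i$.*

*Proof.* (1) On $[0,\tau-\delta]$ we have $u_i^0\ge2c_\delta$, with $c_\delta$ depending only on $\delta$ and $\Lambda$. In case (a), concavity gives $u_i^0\ge\delta/\tau$. In case (b), Lemma 8 gives $I^0\lesssim1/\delta$ and then $|\log u_i^0|\lesssim\delta^{-2}$.

As long as $\min_iu_i\ge c_\delta$, the bounds $(*)$ yield
$$\Big|\sum_iC_i\Big(\frac1{u_i}-\frac1{u_i^0}\Big)\Big|\le\frac{\sqrt K}{c_\delta^2}\max_i|u_i-u_i^0|\lesssim\frac{|S-S^0|+\eta\sqrt K}{c_\delta^2}.$$
By Grönwall's inequality,
$$\frac{|S-S^0|+|W-W^0|}{\sqrt K}+\max_i|u_i-u_i^0|=O_\delta(\eta). \tag{12}$$
By continuity, (12) and $u_i\ge c_\delta$ hold on the whole interval. Only $O(K)$ indices contribute to $\mu$, so $\mu=O_\delta(1)$.

(2) If $u_i(\theta)<1/2$, then $\int_0^\theta\langle C_i,W\rangle\ge1/4$. Since $\theta\le\sqrt2+1$, the integrand exceeded $1/10$ at some earlier time. In case (a) its derivative is at least $-|C_i||f|$, so it can subsequently decrease by only $O(\eta)$.

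(3) Fix a small $\delta$, and suppose $\theta_1>\theta_\delta:=\tau-\delta$. By (10) and (12), $u_{i_*}(\theta_\delta)\lesssim\sqrt\delta$.

In case (a), part 2 gives
$$0<u_{i_*}(\theta_1)\le u_{i_*}(\theta_\delta)-\frac{\theta_1-\theta_\delta}{20}+\eta,$$
so $\theta_1-\theta_\delta\lesssim\sqrt\delta+\eta$. In case (b), Lemma 8 gives $I(\theta_\delta)^2\gtrsim\log(1/\delta)$, and hence $\theta_1-\theta_\delta\lesssim\log^{-1/2}(1/\delta)$. In both cases, let $T\to\infty$ and then $\delta\to0$.

(4) By part 1, eventually $\theta_1>\tau-\delta$ for each fixed $\delta$. With part 3, this gives $\theta_1=\tau+o(1)$. Comparing the two solutions at $\theta_\delta$ through (10) and (12), we get
$$|S(\theta_1)-S_*|\lesssim\sqrt K\big(\sqrt\delta+o(1)\big).$$
As $\delta$ is arbitrary and $|C_i|\lesssim K^{-1/2}$, the claim follows. ∎

### A.4 Gradient flow follows the limiting dynamics on the plateau

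For the flow (3), set
$$\theta=\int_0^t\frac{dt'}Z,\qquad u_i=e^{-a_i},\qquad S=\int_0^\theta W.$$
Then (6) holds exactly, with
$$f=Z\,\mathbb E\,rz^\top,\qquad e_i=\bar g+\mathbb E\langle r,Wx_i\rangle.$$
The inequality $\langle f,W\rangle\ge0$ follows from the convexity of $\ell$.

Let $\lambda=\log(1/\xi)$ and $M=\xi^{-2/3}\lambda^2$. The identity $\xi^2d_{\rm eff}=K^3/T^2$ shows that $\lambda\lesssim\log T$ and that $KM/T=\lambda^2(d_{\rm eff}/T)^{1/3}$. Asm. 2 therefore gives

$$\lambda KM/T\to0,\qquad \lambda^2\xi M\to0,\qquad \sqrt\xi\le\xi M. \tag{13}$$

Let $t_1$, with rescaled time $\theta_1$, be the first time at which
$$\mu=M,\quad\text{or}\quad\theta=\tau+1,\quad\text{or}\quad Z=2T,\quad\text{or}\quad\mathcal E=\tfrac14.$$
Then $t_1\le2T\theta_1\lesssim T$. We show that only the first condition can occur.

Up to $t_1$, Lemma 8 gives $w\lesssim\min(\mu,\sqrt\lambda)$, $\int w\lesssim1$ and $\int\mu\lesssim\sqrt\lambda$. By (4), (5) and (7),
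$$G\le|P|\lesssim Kw\mu/T,\qquad |a|^2\lesssim Kw\mu. \tag{14}$$

Write $1/u_i-1=v_i+(1/u_i-2)_+$, where $v_i=\min(e^{a_i},2)-1$ satisfies $|v_i|\le2|a_i|$. Using (13), (14) and Asm. 1,
$$0\le Z-T\le2\sqrt T|a|+K\mu=o(T),$$
$$\|Zz-T\bar x\|\lesssim s\sqrt K|a|+sK\mu\lesssim sK\mu.$$
Since $T\|\bar x\|^2=h\lesssim1$, it follows that
$$\sqrt T\,\|z-\bar x\|\lesssim o(1)+\sqrt\xi\mu,\qquad \sqrt T\,\|z\|\lesssim1+\sqrt\xi\mu. \tag{15}$$

Let $\bar r=\nabla\ell(W\bar x,y)-\nabla\ell(0,y)$. Then
$$|f-T\,\mathbb E\,\bar r\bar x^\top|\le(Z-T)|W|\|z\|^2+T|W|\,\|z-\bar x\|\big(\|z\|+\|\bar x\|\big).$$
In case (b), the matrix $T\,\mathbb E\,\bar r\bar x^\top$ equals $\nabla H(W)$. In case (a), its norm is at most $h|W|=o(|W|)$. In both cases, (13) and (15) give
$$\frac{|f-\nabla H(W)|}{\sqrt K}\lesssim w\big(o(1)+\xi M\mu\big).$$
Since $\|z\|\le s$, we also have
$$|e_i|\le|P|+2s|W|^2\|z\|\lesssim\sqrt\lambda\,KM/T+\lambda\xi M.$$
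Integrating these two bounds,
$$\mathcal E(\theta_1)\lesssim o(1)+\lambda KM/T+\lambda^{3/2}\xi M=o(1).$$

Lemma 9 now applies, and its part 3 excludes $\theta_1=\tau+1$. Thus $\mu(\theta_1)=M$, and part 4 gives

$$t_1=(1+o(1))\tau T,\qquad u_i(t_1)=1-\langle C_i,S_*\rangle+o(1). \tag{16}$$

**Proof of Theorem 1, part 1.** If $t\le(1-\kappa)\tau T$, then $t<t_1$ and $\theta\le(1-\kappa)\tau$. By Lemmas 8 and 9, the quantities $1/u_i$, $\mu$ and $w$ are $O_\kappa(1)$. Hence $\alpha_i=O(1/T)$. By (14) and (15), both $G$ and $\mathbb E|\hat y|^2\le q^2$ are $O(K/T)$, which is $O(\xi\Gamma)$ by (11). ∎

**The gain at time $t_1$.** For the next phase we need
$$\frac{G(t_1)}{|W(t_1)|}\gtrsim N:=\frac{\sqrt KM}{\lambda T}. \tag{17}$$
Since $|W(t_1)|\lesssim\sqrt{K\lambda}$, it suffices to show $G(t_1)\gtrsim KM/(T\sqrt\lambda)$.

In case (a), Lemma 9(2) gives
$$ZP\ge\tfrac1{20}K(M-3)-2\sqrt K|W|\gtrsim KM.$$
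Meanwhile $q^2\lesssim\lambda K(1+\xi M^2)/T=o(KM/T)$. By (4), $G\gtrsim KM/T$.

In case (b), $K\asymp1$ and only $O(1)$ indices contribute to $\mu$. Some $i$ therefore has $1/u_i(t_1)\gtrsim M$. Then
$$M\lesssim\Big(\int_0^{\theta_1}|u_i'|\,u_i^{-3/2}\Big)^2\le\int_0^{\theta_1}\Big(\frac{u_i'}{u_i}\Big)^2\int_0^{\theta_1}\frac1{u_i}\lesssim T\,G(t_1)\sqrt\lambda.$$
The last step uses $\int(u_i'/u_i)^2d\theta=\int Z\dot a_i^2\,dt\le2TG(t_1)$ and $1/u_i\le K\mu$. This proves (17).

### A.5 The loss drops within a short window

**Proof of Theorem 1, part 3.** Fix $\delta>0$ and let $F_*=\max_\beta F(V,\beta)$. Constants may now also depend on $\kappa$, $\delta$ and the bound on $|V|^2/d_{\rm eff}$. By (11),
$$s|V|\lesssim\sqrt\Gamma,\qquad |V|\lesssim\sqrt K\,\Gamma.$$
Convexity then gives $L_0-F_*\le|V|\max_i|C_i|\lesssim\Gamma$.

Let $\Delta=T\xi^{1/3}/\lambda=o(T)$. By (16), it suffices to prove $L(t_1+\Delta)\le F_*+\delta\Gamma$ for large $T$. Suppose this fails along a subsequence. On the window $[t_1,t_1+\Delta]$ we then have
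$$L>F_*+\delta\Gamma,\qquad G\lesssim\Gamma.$$

*Step 1: positions outside $J$ remain negligible.* We have $\Delta\Gamma\asymp K\xi^{-2/3}/\lambda$. By (5) and the bounds at $t_1$, throughout the window
$$|W|^2\lesssim\Delta\Gamma,\qquad |a|^2\lesssim KM\sqrt\lambda.$$
By (4), $R^2\le2G-\frac d{dt}|W|^2$, so $\int R^2\,dt\lesssim\Delta\Gamma$ over the window. Since $|g_i|\le|W|(|C_i|+sR)$ and $s\sqrt\Gamma\asymp K^{-1/2}$,
$$\int\max_i|g_i|\,dt\lesssim\Delta\sqrt{\Delta\Gamma/K}\asymp T\lambda^{-3/2}.$$
Because $\dot u_i=-(g_i-\bar g)/Z$, every $u_i$ changes by $o(1)$. By (16), $u_i\ge\kappa/2$ throughout the window for all $i\notin J$.

The set $J$ contains $i_*$ and, by $(*)$, has size $O(K)$. Define
$$D=\sum_{i\in J}\alpha_i,\qquad z^\circ=\sum_{i\notin J}\alpha_ix_i,\qquad C^\circ=\sum_{i\notin J}\alpha_iC_i.$$
Then
$$Zz^\circ=T\bar x-\sum_{i\in J}x_i+\sum_{i\notin J}(e^{a_i}-1)x_i,$$
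and $|e^{a_i}-1|\le2|a_i|/\kappa$ outside $J$. Asm. 1, $(*)$ and (13) give
$$\|z^\circ\|\lesssim T^{-1/2}=\frac{sK}{T\sqrt\xi},\qquad |C^\circ|\lesssim\frac{\sqrt K}T. \tag{18}$$

*Step 2: a lower bound on the gradient.* Consider a time in the window at which $D\ge D_0:=K\xi^{-3/5}/T$. By (18), $\|z^\circ\|=o(sD)$ and $|C^\circ|=o(D/\sqrt K)$. Let $\beta$ be the restriction of $\alpha/D$ to $J$. Smoothness gives
$$F(V/D,\alpha)\le F(V,\beta)+\frac{|V||C^\circ|}D+\frac{s|V|^2\|z^\circ\|}D+\frac{|V|^2\|z^\circ\|^2}{2D^2}\le F_*+o(\Gamma).$$
By convexity in $W$,
$$|\dot W|\big(|W|+|V|/D\big)\ge\delta\Gamma/2.$$

Put $Q=|W||\dot W|$. Since $\|z\|\le2sD$, we have $q|V|/D\lesssim\sqrt\Gamma|W|$. Multiplying the last display by $q$ gives $\Gamma q\lesssim Q(q+\sqrt\Gamma)$, and hence
$$\min(q^2,\Gamma)\lesssim Q^2/\Gamma.$$
By (4), $G\le Q+q^2/2$. Together with $G\lesssim\Gamma$, this yields $G\le Q+O(Q^2/\Gamma)$. In particular $Q>0$, and
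$$\frac1Q\le\frac1G+O\Big(\frac1\Gamma\Big). \tag{19}$$
Indeed, (19) is immediate if $Q\ge G$. Otherwise, bound $Q^2$ by $QG$ and divide by $QG$.

*Step 3: the bound persists.* At every time in the window, (4) and (18) give
$$\frac G{|W|}\le\Big|\sum_i\alpha_iC_i\Big|\lesssim\frac D{\sqrt K}+\frac{\sqrt K}T.$$
Thus $G/|W|\gtrsim N$ forces $D\gtrsim K\xi^{-2/3}\lambda/T$, which exceeds $2D_0$ for large $T$. By (17), this is the case at $t_1$.

As long as $D\ge D_0$, inequality (19) gives
$$\frac d{dt}\log|W|\le\frac{|\dot W|^2}Q\le\frac{\dot G}G+O\Big(\frac{\dot G}\Gamma\Big).$$
Since $G\lesssim\Gamma$, integration shows that $G/|W|$ stays above a constant multiple of its value at $t_1$. By continuity, $D>D_0$ and $G/|W|\gtrsim N$ on the whole window.

Finally, (19) implies $Q\gtrsim G$, so $|\dot W|\gtrsim N$. Therefore
$$G(t_1+\Delta)\gtrsim N^2\Delta\asymp\lambda\Gamma.$$
As $\lambda\to\infty$, this contradicts $G\lesssim\Gamma$. ∎

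**Proof of Theorem 1, part 2.** Take $V=S_*/(s^2|S_*|^2)$, for which $|V|^2\asymp d_{\rm eff}$. Apply part 3 with any fixed $\kappa'\le\kappa$. For $\beta$ supported on the corresponding set $J$, smoothness gives
$$F(V,\beta)\le L_0-\sum_i\beta_i\langle C_i,V\rangle+\tfrac12s^2|V|^2\le L_0-(1-2\kappa')\Gamma.$$
The claim follows because $G$ is nondecreasing and $\kappa'$ is arbitrary. ∎

## B Proofs of the applications

We return to the original normalization.

### B.1 Proportional signals

Suppose $C_i=\phi_iC$ with $\phi_i\in[0,1]$, $\max_i\phi_i=1$ and $B=\sum_i\phi_i$. Then
$$\rho=B|C|^2,\qquad K=B,\qquad d_{\rm eff}=\frac{|C|^2}{s^4},\qquad \xi^2=\frac{B^3}{T^2d_{\rm eff}},$$
and the first half of Asm. 1 holds. With $H=0$, the solution of (2) is $S=v\sqrt B\,C/|C|$, where
$$v''=\frac1B\sum_i\frac{\phi_i}{1-\phi_iv},\qquad\text{so that}\qquad v'^2=-\frac2B\sum_i\log(1-\phi_iv).$$
It reaches the boundary at $v=1$. This gives the integral for $\tau$ in Corollary 5, and $\Gamma=|C|^2/(2s^2)$.

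If every $\phi_i\in\{0,1\}$, the integral is
$$\int_0^1\big(-2\log(1-v)\big)^{-1/2}dv=\sqrt{\pi/2}.$$
In general,
$$v\le-\frac1B\sum_i\log(1-\phi_iv)\le v+\frac{v^2}{1-v}\cdot\frac{\sum_i\phi_i^2}B.$$
Dominated convergence then gives $\tau\to\sqrt2$ when $\sum_i\phi_i^2=o(B)$.

**Proof of Corollary 5.** Here $C=W^*/d$ and $s^2=|C|^2=1/d$, so $d_{\rm eff}=d$ and $\Gamma=1/2$. For $i\ne j$, we have $\mathbb E\,x_ix_j^\top=\phi_i\phi_j\mathrm{Id}/d$. Thus
$$\Big\|\sum_i\beta_ix_i\Big\|^2\le\frac{|\beta|^2+\langle\beta,\phi\rangle^2}d\le2Bs^2|\beta|^2.$$
With $\beta=\mathbf 1/T$, the first inequality gives $h\le(dB)^{-1/2}+\xi\to0$. Asm. 1, 2 and 3(a) hold, and Theorem 1 applies. ∎

### B.2 Repetition at fixed positions

**Proof of Corollary 3.** The second moment of $x_T$ is
$$\Sigma=\operatorname{diag}(p,0,\dots,0)+(1-p)\mathrm{Id}/d.$$
Appendix B.1 applies with $\phi_i\in\{0,1\}$ and
$$C=W^*\Sigma,\qquad |C|^2=\frac{1+(d-1)p^2}d,\qquad s^2=\Sigma_{11}.$$
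Since $|C|^2=\sum_k\Sigma_{kk}^2$ and $\operatorname{tr}\Sigma=1$, we have $s^2\le|C|\le1$, $1\le d_{\rm eff}\le d$ and $\Gamma\le1/2$.

The irrelevant tokens are independent and centered. Hence $\|\sum_i\beta_ix_i\|^2\le Bs^2|\beta|^2$ and $h\le(dB)^{-1/2}+\xi$. Under either hypothesis, $\xi\to0$. Theorem 1 therefore applies in case (a), and $\tau t_0$ is the stated time. If $p=0$, then $\Gamma=L_0$ and the proof is complete.

Now assume the second hypothesis. Because $\Sigma\succeq(1-p)\mathrm{Id}/d$, the test values of the loss and of $\mathbb E|\hat y|^2$ are at most $1/(1-p)$ times their training values. By Theorem 1(1), both losses equal $1/2+o(1)$ until time $(1-\kappa)\tau t_0$. It remains to show that $L$ falls below any fixed positive level within time $o(t_0)$ after $T_{1/2}$.

By symmetry, the scores take two values. Let $b$ be the relevant score minus the irrelevant one, and let $D=Be^b/(Be^b+T-B)$ be the total attention on the relevant positions. Then

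$$L=\tfrac12\operatorname{tr}\big((DW-W^*)\Sigma(DW-W^*)^\top\big)+\frac{(1-D)^2|W|^2}{2d(T-B)}. \tag{20}$$

An irrelevant position has $g_i\le0$ and $a_i=-Bb/T$. So (3) gives
$$\frac{\dot b}{1-D}\ge\frac T{B(T-B)}\langle W,\dot W\rangle.$$
Since $1/(1-D)=1+Be^b/(T-B)$, integration yields
$$b+\frac{B(e^b-1)}{T-B}\ge\frac{|W|^2}{2B}.$$
Thus $|W|^2\le2B(1+\log T)$ whenever $D\le1/2$.

After $T_{1/2}$, inequality (4) gives $D|W||C|\ge\Gamma/2=|C|^2/(4s^2)$, so $D|W|\ge1/4$. Combining the two bounds, $D^2\gtrsim1/(B\log T)$ at all later times.

By (20), $L$ is $D^2(1-p)/d$-strongly convex in $W$. Evaluating at $W^*/D$ shows that $\min_WL\lesssim B\log T/T=o(1)$. Hence
$$\dot L\le-|\nabla_WL|^2\le-\frac{c(1-p)}{dB\log T}\Big(L-\min_WL\Big).$$
Any fixed positive level is therefore reached after a further time $O(dB\log T)$. This is $o(T/\sqrt B)$, and $T/\sqrt B\le t_0$. ∎

**Proof of Proposition 4.** With $b$ and $D$ as above, $|a|^2=b^2B(T-B)/T$. By (5), $b^2\le t/B$. At times $t=\theta\,dT^2/B^2$ with $\theta$ bounded, we thus have $b\to0$ and $D\sim B/T$ uniformly.

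By (20), $W=(Tv/B)W^*$ for a scalar $v$ with $v(0)=0$ and
$$\frac{dv}{d\theta}=\frac{TD}B-\Big(\frac{T^2D^2}{B^2}+\frac{T^2(1-D)^2}{B^2(T-B)}\Big)v.$$
The hypothesis implies $T/B^2\to0$, so $v\to1-e^{-\theta}$. Substituting in (20) gives $L\to\frac12e^{-2\theta}$. ∎

### B.3 Stationary sources

**Proof of Corollary 6.** Let $\bar C=\sum_jC^{(j)}$. Since $\sum_j\langle C^{(j)},\bar C\rangle=|\bar C|^2>0$, some term of this sum is positive. Hence $\rho\asymp1$ for large $T$, with constants depending on the source. Likewise $K$, $s$ and $d_{\rm eff}$ are of order one, so $\xi=O(1/T)$.

Summability of the autocovariances gives $\|\sum_i\beta_ix_i\|^2=O(|\beta|^2)$, and in particular $h=O(1)$. Asm. 1, 2 and 3(b) therefore hold for a sufficiently large $\Lambda$, and Theorem 1 gives $\Gamma\asymp1$ and $\tau t_0\asymp T$. ∎
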